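# The Many-Antenna Limit of Row-Wise Relaying after a Haar Transform, for Any Number of Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Liu, Liang, Manton and Li Ping analysed orthogonal approximate message passing (OAMP) on networks of Haar transforms and row-wise functions, with a fixed number $M$ of measurement vectors. In their MIMO relay example, clipping at the relay can improve performance. This paper determines the limiting amount of information that any row-wise relay can deliver in the following real two-hop system. The first hop is quasi-static and unknown to the source, with Haar singular vectors, bounded gains and non-vanishing mean gain. Each of the $N$ relay antennas knows the codebook and its own row of the channel, and processes its $M$ samples in any way. The second hop is an orthogonal MIMO channel or a set of separate links.

We prove that the information per antenna and channel use exceeds the rate of Gaussian compress-and-forward with time sharing by at most $O(N^{-1/12})$, uniformly in $M$. That rate is achievable with vanishing outage, so it is the limiting capacity per antenna. If the first hop has orthogonal rows of equal length, the bound holds even when every antenna knows the whole channel. If both hops are orthogonal and the end-to-end signal-to-noise ratio of amplify-and-forward is at least 4, then amplify-and-forward is asymptotically optimal. The main tool is a Gaussian approximation for the Haar transform of an arbitrary random matrix, with an error per column that does not grow with $M$.

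## I. Introduction

### A. Problem Formulation

A source with $N_s$ antennas reaches a destination through $N$ relay antennas. Over $M$ channel uses the relay receives

$$Y=HX+Z,\qquad H=U\Lambda V. \tag{1}$$

Here $X\in\mathbb R^{N_s\times M}$, and $Z$ is independent noise with IID $\mathcal N(0,1)$ entries. The matrices $U$ and $V$ are independent Haar orthogonal matrices. The matrix $\Lambda$ is a fixed $N\times N_s$ diagonal matrix with entries $\lambda_1,\dots,\lambda_N$, padded with zeros if $N>N_s$. All $M$ columns see the same $H$, so (1) is a multiple measurement vector (MMV) model.

Let $u_i,h_i,y_i,z_i$ be the $i$th rows of $U,H,Y,Z$, written as column vectors. Then $y_i=s_i+z_i$ with $s_i=X^{\mathrm T}h_i\in\mathbb R^M$. The destination knows $H$ and observes $w=(w_1,\dots,w_N)$, where $w_i$ comes from antenna $i$.

**Assumption 1.**

- (i) $X$ is independent of $(U,V)$, and $\mathrm E\|X\|^2\le N_sM$.
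- (ii) For a constant $L\geq 1$, $\max_k\lambda_k^2\le L$ and $N^{-1}\sum_k\lambda_k^2\ge 1/L$.
- (iii) Each $w_i$ is drawn from an arbitrary channel $K_i(\cdot\mid y_i,h_i)$, independently across $i$.
- (iv) $\sum_i I(y_i;w_i\mid H)\le NMC$.

The law of $X$ is otherwise arbitrary. It may be uniform on a codebook, and the channels $K_i$ may be designed for that codebook. Items (iii) and (iv) cover any row-wise relay function followed by either of the second hops below.

*Separate links:* Each antenna has its own memoryless link of capacity $C$ to the destination.

*Orthogonal MIMO hop:* The relay sends $X_r$ with $\mathrm E\|X_r\|^2\le NM$. The destination receives $H_2X_r$ plus unit Gaussian noise, where $H_2^{\mathrm T}H_2=\gamma_2I$. Multiplying by $H_2^{\mathrm T}/\sqrt{\gamma_2}$ separates the antennas, and (iv) holds with $C=\frac12\log(1+\gamma_2)$.

The task is to find the largest value of $I(X;w\mid H)/(NM)$ over all $M$, all sources and all relay functions.

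### B. Row-Wise Functions in OAMP

Cheng et al. [1] extended OAMP to systems with multiple measurement vectors and multiple transforms. Their application is a quasi-static MIMO relay that clips each antenna's signal. They report that clipping can lower the bit error rate, which raises the question of what better relay functions could gain.

The analysis in [1] rests on the Gaussian behaviour of a Haar transform when $M$ is fixed and $N\to\infty$. Capacity requires the opposite order of limits. For $M\gg N$, an antenna can learn $h_i$ from pilots, and it sees a long block in which code structure may be exploitable. Conditioning on the transformed signal, as in [1], is also of no help, since $N_s$ linearly independent columns of $X$ and their images determine $V$.

### C. Capacity Bounds for Distributed Relays

Relays with separate links were studied in [2], [3]. Compress-and-forward, or noisy network coding [4], gives an achievable rate. It is within a constant per antenna of the cut-set bound [4], [5]. Estella Aguerri, Zaidi, Caire and Shamai [6, Theorem 5] proved that Gaussian compress-and-forward is exactly optimal under two restrictions: the relays do not know the codebook, and the inputs are time-shared Gaussian. This is the closest earlier result.

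Neither restriction is harmless in general. Non-Gaussian inputs can do better [2], and relays that know the codebook can decode messages or lattice combinations [7]. Lattice compute-and-forward is known to degrade with many transmitters [8], but that result concerns one family of schemes. For unrestricted codes, the cut-set bound is known to be loose in some Gaussian networks [9]. We know of no earlier converse for unrestricted codes in (1) that matches an achievable rate to within $o(N)$.

### D. Contributions of This Paper

Define

$$\varphi(x)=\frac1{2N}\sum_{k=1}^N\log(1+\lambda_k^2x),\qquad \beta(t)=-\frac12\log(1-t),$$

$$R^*=\sup\ \min\{\mathrm E\varphi(qt),\ C-\mathrm E\beta(t)\}. \tag{2}$$

The supremum is over random pairs $(q,t)$ with $q\ge0$, $\mathrm Eq\le1$ and $0\le t<1$. Here $q$ is the source power and $t$ is the precision of a Gaussian quantizer. Their randomness represents time sharing.

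We prove three results.

1. Once a few rows of a Haar transform are revealed, the next row plus Gaussian noise nearly attains equality in Stam's inequality. This holds for every input of bounded mean power and every $M$ (Theorem 5).
2. Under Assumption 1(i)–(iii), the relay functions can be replaced by Gaussian test channels that forward no more noise and lose only $O(N^{11/12}M)$ nats about the source (Theorem 6).
3. Under Assumption 1, $I(X;w\mid H)\le NM(R^*+O(N^{-1/12}))$ for every $M$, and $R^*$ is asymptotically achievable. If $HH^{\mathrm T}$ is a multiple of the identity, every antenna may know all of $H$ (Theorem 7).

Thus, for the channel (1) with many antennas, both restrictions in [6] can be removed.

Several ingredients come from earlier work. Gaussian limits for random projections of a single vector are classical [10], and conditional versions appear in [11], [12]. Revealing a few extra measurements to decouple later ones follows [12], [13]. Rotating two independent copies is used in [14], and the Hermite argument that a nearly additive score is nearly linear is due to L. D. Brown; see [15]. Bounding mutual information by Fisher information goes back to Efroimovich [16], and related trade-offs with forwarded noise appear in [6], [17]. The new steps are the uniformity in $M$ in Theorem 5 and the antenna-by-antenna replacement built on it.

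### E. Notation

Logarithms are natural. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|A\|_2=(\mathrm E\|A\|^2)^{1/2}$. We write $a\lesssim b$ if $a\le cb$, where $c$ denotes a constant depending only on $L$. For a matrix $0\preceq T\preceq I$, put $\beta(T)=-\frac12\log\det(I-T)$, which is convex in $T$. In proofs, conditioning on $H$ means conditioning on $(U,V)$. This changes none of the quantities in the theorems.

## II. Preliminaries

### A. Fisher Information and the Gaussian Deficit

We use three standard facts about a random vector $r$ with finite second moment. In the first two, $r$ has a smooth density and Fisher information matrix $\mathcal J$.

- *Stam's inequality* [18]: $h(r)\ge\frac12\log\det(2\pi e\mathcal J^{-1})$.
- *The van Trees inequality* [19]: if an observation of $r$ has mean Fisher information $F$, the error matrix of any estimate of $r$ is at least $(\mathcal J+F)^{-1}$.
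- *The I-MMSE identity* [20]: for standard Gaussian $z$, the derivative of $I(r;\sqrt\tau r+z)$ in $\tau$ is half the minimum mean-square error (MMSE).

Let $r=\xi+z\in\mathbb R^M$, where $\mathrm E\|\xi\|^2<\infty$ and $z$ is standard Gaussian, independent of $\xi$ and of side information $(u,\mathcal C)$. Put

$$\rho=\mathrm E[z\mid r,u,\mathcal C],\qquad J=\mathrm E[\rho\rho^{\mathrm T}\mid\mathcal C]. \tag{3}$$

The score of $r$ given $(u,\mathcal C)$ is $-\rho$. Hence $J$ is its Fisher information averaged over $u$, and $0\prec J\preceq I$.

**Definition 2 (Gaussian Deficit).**

$$\Delta=I(\xi;r\mid u,\mathcal C)+\tfrac12\mathrm E\log\det J.$$

Stam's inequality gives $\Delta\ge0$. Equality holds if $\xi$ is conditionally Gaussian with a covariance that does not depend on $u$.

**Lemma 3.** Let $F\succeq0$ be bounded and determined by $\mathcal C$.

(i) Let $w$ be obtained by adding independent Gaussian noise to $r$ and applying any channel, which may depend on $(u,\mathcal C)$. Suppose that the Fisher information of $w$ about $r$ has conditional mean $F$ given $\mathcal C$. Then

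$$I(r;w\mid u,\mathcal C)\le\Delta+\tfrac12\mathrm E\log\det(I+J^{-1}F).$$

(ii) Let $\tilde w=F^{1/2}r+z'$ with $z'$ an independent standard Gaussian vector. Then

$$I(r;\tilde w\mid u,\mathcal C)\ge\tfrac12\mathrm E\log\det(I+J^{-1}F).$$

*Proof:* In (i), the Gaussian noise makes all densities smooth in $r$. The posterior score is the sum of $-\rho$ and the channel score, and the latter has mean zero given $(r,u,\mathcal C)$. So the posterior Fisher information has conditional mean $J+F$. The inequalities of Stam and Jensen give

$$h(r\mid w,u,\mathcal C)\ge\tfrac M2\log(2\pi e)-\tfrac12\mathrm E\log\det(J+F).$$

Subtract this from $h(r\mid u,\mathcal C)=I(\xi;r\mid u,\mathcal C)+\frac M2\log(2\pi e)$.

For (ii), the van Trees and Jensen inequalities show that the error matrix of $r$ given $(\sqrt\tau F^{1/2}r+z',u,\mathcal C)$ has conditional mean at least $(J+\tau F)^{-1}$. By the I-MMSE identity, the information is at least $\frac12\mathrm E\int_0^1\operatorname{tr}[F(J+\tau F)^{-1}]\,d\tau$, which is the stated bound. ∎

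### B. Two Rows of the Channel

**Lemma 4.** Under Assumption 1(ii), let $f$ take values in a Euclidean space, with $\|f\|\le1$. Then

$$\big|\mathrm E\langle f(h_1),f(h_2)\rangle-\|\mathrm Ef(h_1)\|^2\big|\lesssim N^{-1/2}.$$

*Proof:* We may assume that $N$ is large. Assumption 1(ii) gives $N_s\ge N/L^2$.

Consider a uniformly rotated pair of unit vectors in $\mathbb R^d$ with inner product $x$. By the Funk–Hecke formula and Laplace's integral [21], conditional expectation from one vector to the other multiplies spherical harmonics of degree $l$ by $\mathrm E(x+\mathrm i\sqrt{1-x^2}\,\omega)^l$. Here $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $l\ge1$, the modulus of this factor is at most

$$\big(x^2+1/(d-1)\big)^{1/2}. \tag{4}$$

Write $h_j=V^{\mathrm T}a_j$ with $a_j=\Lambda^{\mathrm T}u_j$, and let $x$ be the cosine of the angle between $a_1$ and $a_2$. We have $\mathrm E\langle a_1,a_2\rangle^2\le L^2/(N-1)$. Chebyshev's inequality gives $\Pr\{\|a_j\|^2<1/(2L)\}\lesssim1/N$. Hence $\mathrm Ex^2\lesssim1/N$.

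Apply (4) in $\mathbb R^{N_s}$, conditionally on $U$. This replaces $f$ by its spherical average at a cost of $O(N^{-1/2})$. The spherical average at $h_j$ is a function of $u_j$. Applying (4) in $\mathbb R^N$ with $x=0$ completes the proof. ∎

### C. Haar Transforms with Any Number of Columns

A single row of a Haar transform need not look Gaussian when $M$ is large. For example, if all input rows are multiples of one codeword, so are all output rows. The next theorem shows that revealing a few rows removes such structure, as measured by the deficit.

**Theorem 5.** Let $d\ge64$, $1\le m\le d^{2/3}$ and $P\ge1$. Let $\Xi$ be any random $d\times M$ matrix with $\mathrm E\|\Xi\|^2\le PdM$, and let $\mathcal W$ be any side information. Let $o_1,\dots,o_d$ be the rows of a Haar matrix independent of $(\Xi,\mathcal W)$. Denote by $\Delta_k$ the Gaussian deficit for

$$\xi=\Xi^{\mathrm T}o_d,\qquad u=o_d,\qquad \mathcal C=\big(\mathcal W,(o_j,\Xi^{\mathrm T}o_j)_{j\le k}\big).$$

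Then, for an absolute constant $c_0$,

$$\frac1m\sum_{k=1}^m\Delta_k\le c_0M\sqrt P\,m^{-1/4}.$$

*Proof:* See the Appendix. ∎

## III. Gaussian Replacement for Row-Wise Relays

### A. Replacement Principle

The quantity

$$b_i=I(y_i;w_i\mid X,H)$$

measures how much of its own noise antenna $i$ forwards. A Gaussian test channel with precision $T$ outputs $T^{1/2}y_i+(I-T)^{1/2}z''$, with $z''$ standard Gaussian. Its output can be written as $T^{1/2}s_i+z_i'$ with $z'_i$ standard Gaussian, and it forwards $\beta(T)$ nats of noise.

**Theorem 6.** Under Assumption 1(i)–(iii), there is a random variable $\mathcal S$, with $(X,\mathcal S)$ independent of $H$, and there are matrices $0\preceq T_i\preceq I$ determined by $\mathcal S$, such that

$$\mathrm E\beta(T_i)\le b_i\quad\text{for all } i, \tag{5}$$

$$I(X;w\mid H)\le I\big(X;(T_i^{1/2}s_i+z_i')_{i\le N}\mid H,\mathcal S\big)+cN^{11/12}M. \tag{6}$$

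The rest of this section proves the theorem. Since $I(X;w\mid H)\le\frac{NM}2\log(1+L)$, bounded $N$ is handled by $T_i=0$. For large $N$, put

$$n=\lceil N^{3/4}\rceil,\quad m=\lfloor N^{1/2}\rfloor,\quad \sigma=N^{-1/24},\quad \nu^2=1-2\sigma^2,\quad \alpha=\sigma^2/\nu^2.$$

We may assume $\nu^2\ge1/2$, so $\alpha\le2\sigma^2$.

### B. Construction of the Test Channels

Split the noise as $Z=\sigma Z^0+\sigma Z^1+\nu Z^2$, with three independent standard Gaussian matrices. Define

$$\Xi=\sigma^{-1}\Lambda VX+U^{\mathrm T}Z^0,\qquad \xi_i=\Xi^{\mathrm T}u_i=\sigma^{-1}s_i+z_i^0,\qquad r_i=\xi_i+z_i^1.$$

Then $y_i=\sigma r_i+\nu z_i^2$. By rotation invariance of $Z^0$, the triple $(X,V,\Xi)$ is independent of $U$. Also $\mathrm E\|s_i\|^2\le LM$, so $\mathrm E\|\xi_i\|^2\le PM$ with $P=1+L/\sigma^2$.

Let $\zeta_i=\mathrm E[z_i^2\mid h_i,r_i,w_i]$ and

$$F_i(h_i,r_i)=\mathrm E[\zeta_i\zeta_i^{\mathrm T}\mid h_i,r_i]\preceq I.$$

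The channel from $r_i$ to $w_i$ has score $\sqrt\alpha\,\zeta_i$, so its Fisher information is $\alpha F_i$. Given $(h_i,r_i)$, the error $z_i^2-\zeta_i$ has covariance $I-F_i$. The chain rule and the Gaussian maximum-entropy bound give

$$b_i\ge I(z_i^2;w_i\mid h_i,r_i)\ge\mathrm E\beta\big(F_i(h_i,r_i)\big). \tag{7}$$

Given $X$, draw $m$ fresh independent copies $(h^a,r^a)$ of $(h_1,r_1)$, and call this sample $\mathcal S$. Set

$$T_i=\frac1m\sum_{a=1}^mF_i(h^a,r^a).$$

Convexity of $\beta$ and (7) prove (5). We will replace $w_i$ by

$$\tilde w_i=(\alpha\tilde T_i)^{1/2}r_i+z_i',\qquad \tilde T_i=T_i+\sigma^2I.$$

### C. Reserved Antennas

Reserve antennas $1,\dots,n$, and call $\mathcal A=\{n+1,\dots,N\}$ the active set. For $1\le k\le m$, let $\mathcal D_k=(\xi_1,\dots,\xi_k)$.

Discarding the reserved outputs loses at most $\frac{nM}2\log(1+L)$ nats. Moreover, $(\mathcal S,\mathcal D_k)$ and $w_{\mathcal A}$ are independent given $(X,H)$, so

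$$I(\mathcal S,\mathcal D_k;w_{\mathcal A}\mid H)\le I(\mathcal S,\mathcal D_k;X\mid H)\le mM\log P.$$

Given $H$, the active outputs depend on $X$ only through $\Xi$. Therefore

$$I(X;w\mid H)\le I(\Xi;w_{\mathcal A}\mid H,\mathcal S,\mathcal D_k)+cN^{3/4}M. \tag{8}$$

### D. Replacing One Antenna

We replace the active outputs in increasing order. At step $i$, let $\hat w_j=\tilde w_j$ for $j<i$ and $\hat w_j=w_j$ for $j>i$. Put

$$\mathcal W=\big(V,\mathcal S,(u_j,\hat w_j)_{j\in\mathcal A\setminus\{i\}}\big),\qquad \mathcal C=\big(\mathcal W,(u_j,\xi_j)_{j\le k}\big).$$

Given $(V,\mathcal S,\Xi)$, the output $\hat w_j$ depends on $U$ only through $u_j$. This uses the fact that each antenna knows only its own row. Consequently, given $(\mathcal W,\Xi)$, the vectors $u_1,\dots,u_n,u_i$ form a Haar basis of the orthogonal complement of the other active directions.

Theorem 5 applies in this complement, with $d=n+1$. The deficit $\Delta_{i,k}$ of $r_i=\xi_i+z_i^1$ given $(u_i,\mathcal C)$ therefore satisfies

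$$\frac1m\sum_{k=1}^m\Delta_{i,k}\lesssim M\sigma^{-1}N^{-1/8}=M\sigma^2. \tag{9}$$

Given $(u_i,\mathcal C)$, the unused directions $u_{k+1},\dots,u_n$ are independent of $(\Xi,w_i,\tilde w_i)$. So step $i$ lowers the information on the right of (8) by

$$\delta_{i,k}=I(\xi_i;w_i\mid u_i,\mathcal C)-I(\xi_i;\tilde w_i\mid u_i,\mathcal C).$$

Replacing $\xi_i$ by $r_i$ can only increase the first information. It increases the second by $\frac12\mathrm E\log\det(I+\alpha\tilde T_i)\le\alpha M$. Let $\bar F=\mathrm E[F_i(h_i,r_i)\mid\mathcal C]$, and let $J$ be as in (3). The two parts of Lemma 3 give

$$\begin{aligned}\delta_{i,k}&\le\Delta_{i,k}+\alpha M+\tfrac12\mathrm E\big[\log\det(J+\alpha\bar F)-\log\det(J+\alpha\tilde T_i)\big]\\&\le\Delta_{i,k}+\alpha M+\tfrac12\sigma^{-2}\sqrt M\,\|\bar F-T_i\|_2.\end{aligned} \tag{10}$$

The second line uses concavity of $\log\det$, together with $\tilde T_i\succeq T_i$ and $J+\alpha\tilde T_i\succeq\alpha\sigma^2I$.

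It remains to bound $\|\bar F-T_i\|_2$. Let $\mathcal B=\{k+1,\dots,n\}\cup\{i\}$, which has at least $n/2$ elements. The pairs $(h_j,r_j)$, $j\in\mathcal B$, are exchangeable given $\mathcal C$. Hence

$$\bar F-T_i=\mathrm E[G-T_i\mid\mathcal C],\qquad G=\frac1{|\mathcal B|}\sum_{j\in\mathcal B}F_i(h_j,r_j).$$

Let $F^*=\mathrm E[F_i(h_1,r_1)\mid X]$. Since $\|F_i\|^2\le M$, we have $\|T_i-F^*\|_2^2\le M/m$.

Now expand $\|G-F^*\|_2^2$. The diagonal terms contribute at most $2M/n$. In an off-diagonal term, condition on $X$ and average over the two independent noises. Lemma 4, applied to $f(h)=M^{-1/2}\mathrm E[F_i(h_1,r_1)\mid h_1=h,X]$, bounds the term by $cMN^{-1/2}$. Thus

$$\|\bar F-T_i\|_2\lesssim\sqrt M\,N^{-1/4}.$$

Since $\sigma^{-2}N^{-1/4}\le\sigma^2$, (9) and (10) give

$$\frac1m\sum_{k=1}^m\delta_{i,k}\lesssim M\sigma^2. \tag{11}$$

### E. Replacing All Antennas

Average (8) over $k$ and sum (11) over $i\in\mathcal A$. The variable $\mathcal D_k$ is a function of $(\Xi,H)$, so removing it from the conditioning can only increase the information. We obtain

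$$I(X;w\mid H)\le I(\Xi;\tilde w\mid H,\mathcal S)+cNM\sigma^2.$$

Also $I(\Xi;\tilde w\mid X,H,\mathcal S)\le\alpha NM$, so $\Xi$ can be replaced by $X$ at a cost of the same order.

Finally, $\tilde w_i$ is a degraded version of a Gaussian observation of $s_i$ with precision $\tilde T_i/\nu^2\preceq T_i+6\sigma^2I$. It can therefore be simulated from $T_i^{1/2}s_i+z_i'$ and an independent observation with precision $6\sigma^2I$. These extra observations carry at most $3\sigma^2LNM$ nats in total. This proves (6) and Theorem 6. ∎

## IV. Capacity in the Many-Antenna Limit

### A. Main Theorem

Rates are in nats per channel use. Error probabilities are averaged over the message, the noise and $H$, so they include outage.

**Theorem 7.**

(i) Under Assumption 1, for every $M$,

$$I(X;w\mid H)\le NM\big(R^*+cN^{-1/12}\big). \tag{12}$$

Hence a code of rate $R$ and error probability $\epsilon$ satisfies $(1-\epsilon)R\le N(R^*+cN^{-1/12})+1/M$.

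(ii) If in addition $HH^{\mathrm T}=\gamma_1I$, the same bounds hold when every $K_i$ may depend on all of $H$.

(iii) Under Assumption 1(ii), for either second hop in Sec. I-A, there are codes of sufficiently large length with rate at least $N(R^*-N^{-1/4})$ and error probability at most $cN^{-1/4}$. The source uses no channel knowledge, and antenna $i$ uses only $\|h_i\|$.

### B. Converse with Local Channel Knowledge

*Proof of (i):* The outputs are independent given $(Y,H)$, and also given $(X,H)$. Hence

$$I(X;w\mid H)+\sum_ib_i=I(Y;w\mid H)\le NMC. \tag{13}$$

Take $\mathcal S$ and $T_i$ from Theorem 6. Let $\Sigma$ be the second-moment matrix of the stacked rows of $X$ given $\mathcal S$. The information on the right of (6) is at most

$$\tfrac12\mathrm E\log\det\Big(I+\Sigma^{1/2}\Big(\sum_ih_ih_i^{\mathrm T}\otimes T_i\Big)\Sigma^{1/2}\Big).$$

This expression is concave in the middle matrix, and separately in $\Sigma$. Since $\mathcal S$ is independent of $(U,V)$, we can apply Jensen's inequality twice.

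Averaging over $U$ replaces the middle matrix by $V^{\mathrm T}\Lambda^{\mathrm T}\Lambda V\otimes\bar T$, where $\bar T=N^{-1}\sum_iT_i$. Averaging over $V$ then replaces $(V\otimes I)\Sigma(V\otimes I)^{\mathrm T}$ by $I\otimes Q$, where $Q=\mathrm E[X^{\mathrm T}X\mid\mathcal S]/N_s$. The resulting bound is

$$\tfrac12\sum_{k=1}^N\mathrm E\log\det\big(I+\lambda_k^2\bar T^{1/2}Q\bar T^{1/2}\big). \tag{14}$$

Choose $e$ uniformly from an orthonormal eigenbasis of $\bar T$, and set $t=e^{\mathrm T}\bar Te$ and $q=e^{\mathrm T}Qe$. Then $\mathrm Eq\le1$. By Hadamard's inequality, (14) is at most $NM\,\mathrm E\varphi(qt)$. By (5) and convexity, $\sum_ib_i\ge NM\,\mathrm E\beta(t)$, and in particular $t<1$ almost surely. Together with (6) and (13), these bounds give (12). The statement about codes follows from Fano's inequality. ∎

### C. Converse with Full Channel Knowledge

*Proof of (ii):* Keep the notation of Sec. III, with $\zeta_i$ and $F_i$ now conditioned on $H$ in place of $h_i$. Relations (7) and (13) remain valid. The argument for (8), without $\mathcal S$, and conditional independence of the outputs give

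$$I(X;w\mid H)\le\sum_{i\in\mathcal A}I(r_i;w_i\mid H,\mathcal D_k)+cN^{3/4}M.$$

Apply Theorem 5 with $d=N$ and $\mathcal W=V$, so that $\mathcal C=(V,(u_j,\xi_j)_{j\le k})$. By symmetry the deficit is the same for all active $i$. Fix $k$ for which it is at most $cM\sigma^2$.

Given $(u_i,\mathcal C)$, the other rows of $U$ are independent of $r_i$. They can therefore be treated as part of the output in Lemma 3(i). Put

$$\bar F_i=\mathrm E[F_i\mid\mathcal C],\qquad Q_i=\gamma_1^{-1}\mathrm E[s_is_i^{\mathrm T}\mid\mathcal C].$$

The Cramér–Rao inequality gives $J^{-1}\preceq\mathrm E[r_ir_i^{\mathrm T}\mid\mathcal C]=\sigma^{-2}\gamma_1Q_i+2I$. Since $1+2\alpha=\nu^{-2}$, Lemma 3(i) yields

$$I(r_i;w_i\mid H,\mathcal D_k)\le\tfrac12\mathrm E\log\det\big(I+\gamma_1\bar F_i^{1/2}Q_i\bar F_i^{1/2}\big)+cM\sigma^2.$$

Moreover, $\mathrm E\operatorname{tr}Q_i\le M$ and $b_i\ge\mathrm E\beta(\bar F_i)$.

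Set $\bar F_i=Q_i=0$ for reserved antennas. Choose $i$ uniformly, and then choose $e$ uniformly from an eigenbasis of $\bar F_i$. Put $t=e^{\mathrm T}\bar F_ie$ and $q=e^{\mathrm T}Q_ie$. Hadamard's inequality and (13) give (12) as before. ∎

### D. Achievability

*Proof of (iii):* By Carathéodory's theorem, a finitely supported $(q,t)$ comes within $N^{-1/4}/4$ of the supremum in (2). Use it as a time-sharing variable, with inputs $\mathcal N(0,qI)$ and scalar Gaussian test channels of precision $t$.

For fixed $H$, the noisy network coding theorem [4, Theorem 1 and Sec. V] (see also [6, Theorem 2]) achieves every rate below

$$R(H)=\min_{\Omega\subseteq\{1,\dots,N\}}\Big\{\tfrac12\mathrm E_{q,t}\log\det(I+qtH_\Omega H_\Omega^{\mathrm T})+(N-|\Omega|)\big(C-\mathrm E\beta(t)\big)\Big\},$$

where $H_\Omega$ consists of the rows in $\Omega$. In its random code, the source codebook does not depend on $H$. The quantizer at antenna $i$ depends only on the law of $y_i$, and so only on $\|h_i\|$.

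For $B\succ0$, a principal submatrix satisfies $\log\det B_{\Omega\Omega}\ge\sum_{i\in\Omega}(\log B)_{ii}$. This follows from Jensen's inequality in an eigenbasis of $B_{\Omega\Omega}$. Hence

$$R(H)\ge\sum_i\min\{a_i,\ C-\mathrm E\beta(t)\},\qquad a_i=\tfrac12\mathrm E_{q,t}\big[\log(I+qtHH^{\mathrm T})\big]_{ii}.$$

Each $a_i$ is a quadratic form in the uniform unit vector $u_i$, with coefficients at most $\frac12\log(1+L)$. Its mean is $\mathrm E\varphi(qt)$ and its variance is $O(1/N)$. By Markov's inequality, $R(H)>N(R^*-N^{-1/4})$ outside an event of probability $O(N^{-1/4})$.

Let the code length grow, average over $H$, and fix a realization of the random code whose error probability is at most the average. ∎

## V. Application: MIMO-Relay Systems

### A. A Closed Form

Let $t_0\in[0,1)$ be the unique solution of $\varphi(t)+\beta(t)=C$.

**Corollary 8.** We have $R^*\ge\varphi(t_0)$. Equality holds if $\lambda_k^2t_0\ge4$ for every nonzero $\lambda_k$.

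*Proof:* For the inequality, take $(q,t)=(1,t_0)$.

The function $f(x)=\frac12\log(1+x^2)$ is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent at any $x_0\ge2$ has intercept at least $\frac12\log5-\frac45>0$, so this tangent lies above $f$ on $[0,\infty)$.

If $C-\mathrm E\beta(t)\ge\varphi(t_0)$, then $\mathrm Et\le t_0$ by convexity, and so $\mathrm E\sqrt{qt}\le\sqrt{t_0}$. Using the tangent at $|\lambda_k|\sqrt{t_0}$ for each nonzero $\lambda_k$ gives $\mathrm E\varphi(qt)\le\varphi(t_0)$. ∎

### B. Comparison with Amplify-and-Forward

Take an orthogonal second hop, and put $\gamma_1=N^{-1}\sum_k\lambda_k^2$. With Gaussian inputs, scaling every relay sample by $(1+\gamma_1)^{-1/2}$ gives the rate $\varphi(t_{\mathrm{AF}})$ per antenna, where

$$t_{\mathrm{AF}}=\frac{\gamma_2}{1+\gamma_1+\gamma_2}.$$

This value satisfies $\frac12\log(1+\gamma_1t_{\mathrm{AF}})+\beta(t_{\mathrm{AF}})=C$. Jensen's inequality then gives $t_0\ge t_{\mathrm{AF}}$. The inequality is strict unless all $\lambda_k^2$ are equal, so quantizing relays gain over plain scaling whenever the first hop is not flat. In the flat case, Theorem 7 and Corollary 8 give the following.

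**Corollary 9.** Suppose Assumption 1(i)–(ii) holds, $HH^{\mathrm T}=\gamma_1I$, $H_2^{\mathrm T}H_2=\gamma_2I$, and

$$\gamma_{\mathrm{AF}}=\frac{\gamma_1\gamma_2}{1+\gamma_1+\gamma_2}\ge4.$$

Then for every $M$ and all row-wise relays meeting the power constraint, even with full knowledge of $H$,

$$\frac{I(X;w\mid H)}{NM}\le\tfrac12\log(1+\gamma_{\mathrm{AF}})+cN^{-1/12}.$$

Amplify-and-forward attains the first term.

In this regime clipping, lattice decoding and partial decoding all give a vanishing gain in capacity per antenna. The gain from clipping in [1] is consistent with this, since it concerns the error rate of uncoded symbols on ill-conditioned hops.

### C. Rayleigh Fading

**Corollary 10.** Let $H$ have IID $\mathcal N(0,\gamma_1/N_s)$ entries, with $N/N_s$ tending to a positive constant. Let each antenna know its own row and have a noiseless link of rate $C$. Then the supremum of $I(X;w\mid H)/(NM)$ over all $M$, all relays and all sources satisfying Assumption 1(i) converges to (2), with $\varphi$ computed from the Marchenko–Pastur law.

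*Proof:* Such an $H$ has the form (1) with an independent random $\Lambda$. Assumption 1(ii) holds for a suitable $L$ with probability tending to one. On that event apply Theorem 7 given $\Lambda$, and otherwise bound the normalized information by $C$.

The function $f$ in Corollary 8 is $\frac12$-Lipschitz, and $\mathrm E\sqrt{qt}\le1$. So $\mathrm E\varphi(qt)$ converges with the spectrum, uniformly over the laws of $(q,t)$. This gives the upper limit. For the lower limit, use Sec. IV-D with a law that is nearly optimal for the limiting spectrum, and apply Fano's inequality. ∎

### D. Role of the Assumptions

Consider square orthogonal hops with $\gamma_1=\gamma_2=\gamma\ge9$, so that Corollary 9 applies. The cut-set bound $\frac12\log(1+\gamma)$ exceeds $R^*$ by

$$\tfrac12\log\frac{1+2\gamma}{1+\gamma},$$

which tends to half a bit per antenna as $\gamma\to\infty$. Decode-and-forward attains the cut-set bound in each of the following cases.

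- The relay processes its antennas jointly. Thus row-wise processing is necessary for Theorem 7.
- The source knows $H$ and inverts it. Thus the independence of $X$ and $H$ is necessary.
- $N=1$. Thus the error term in (12) cannot be dropped.

## VI. Conclusion

For a quasi-static Haar first hop and an orthogonal or link-wise second hop, Gaussian compress-and-forward attains the limiting capacity per antenna of row-wise relaying. The converse covers all codebooks and all block lengths, including $M\gg N$.

We have treated real signals and proved a weak converse. The exponent $1/12$ is not claimed to be sharp. The simulated system of [1] is complex and has an ill-conditioned second hop, and its exact limit is not determined here. For a general fixed real $H_2$, the output is a degraded version of that of an orthogonal hop, so (12) holds with $C=\frac12\log(1+\|H_2\|_{\mathrm{op}}^2)$. Finding the tight bound for such hops, and extending Theorem 7(ii) to unequal singular values, remain open.

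## Appendix: Haar Transform with Any Number of Columns

We prove Theorem 5 first for Gaussian directions and then for Haar directions.

### A. Gaussian Directions

Let $g,g_1,g_2,\dots$ be IID centred isotropic Gaussian vectors in $\mathbb R^d$, and let $z$ be standard Gaussian in $\mathbb R^M$. All are independent of each other and of $(\Xi,\mathcal W)$. Assume $\mathrm E\|\Xi^{\mathrm T}g\|^2\le PM$. For $0<\tau\le1$ put

$$\mathcal C_k=\big(\mathcal W,(g_j,\Xi^{\mathrm T}g_j)_{j\le k}\big),\qquad r_\tau=\sqrt\tau\,\Xi^{\mathrm T}g+z,\qquad \rho_{k,\tau}=\mathrm E[z\mid g,r_\tau,\mathcal C_k].$$

Let $\eta_k(\tau)=M^{-1/2}\|\rho_{k+1,\tau}-\rho_{k,\tau}\|_2$. Since $\rho_{k,\tau}$ is a martingale in $k$,

$$\sum_{k\ge0}\eta_k(\tau)^2\le1. \tag{15}$$

We omit $\tau$ when $\tau=1$. Write $J_k=\mathrm E[\rho_k\rho_k^{\mathrm T}\mid\mathcal C_k]$, which also equals $\mathrm E[\rho_kz^{\mathrm T}\mid\mathcal C_k]$.

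### B. The Score Is Nearly Linear

**Lemma 11.** For $k\ge1$, there is a matrix $B_k$ determined by $(\Xi,\mathcal C_k)$ such that

$$\|\rho_k-J_kz-B_kg\|_2\le(12\eta_k+13\eta_{k-1})\sqrt M, \tag{16}$$

$$\mathrm E[B_kgg^{\mathrm T}B_k^{\mathrm T}\mid\mathcal C_k]\preceq J_k-J_k^2. \tag{17}$$

*Proof:* Let $k\ge0$. Given $(\Xi,\mathcal C_k)$, write $\rho_k=\phi(\omega)$ as a function of the Gaussian vector $\omega=(g,z)$. Let $\omega'=(g',z')$ be an independent copy, and put $r'=\Xi^{\mathrm T}g'+z'$.

Let $\mathcal G$ be generated by $(g,r,g',r',\mathcal C_k)$. It lies between the $\sigma$-fields generated by $(g,r,\mathcal C_k)$ and by $(g,r,\mathcal C_k,g',\Xi^{\mathrm T}g',z')$. Conditioning $z$ on the larger one gives a copy of $\rho_{k+1}$. Hence

$$\|\mathrm E[z\mid\mathcal G]-\phi(\omega)\|_2\le\eta_k\sqrt M.$$

The same bound holds for $\omega'$. It also holds for $(\omega+\omega')/\sqrt2$, because the vectors $(\omega\pm\omega')/\sqrt2$ are again independent copies of $\omega$, and their observations generate the same $\mathcal G$. Linearity of conditional expectation gives

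$$\Big\|\phi\Big(\frac{\omega+\omega'}{\sqrt2}\Big)-\frac{\phi(\omega)+\phi(\omega')}{\sqrt2}\Big\|_2\le(1+\sqrt2)\eta_k\sqrt M.$$

Average the expression inside the norm over $\omega'$. This multiplies the Hermite component of $\phi$ of degree $l\ge1$ by $2^{-l/2}-2^{-1/2}$, and the constant component by $1-\sqrt2$. For $l\ne1$ the multiplier has modulus at least $2^{-1/2}-\frac12$. Writing $A_kz+B_kg$ for the component of degree one, we obtain

$$\|\rho_k-A_kz-B_kg\|_2\le12\eta_k\sqrt M,\qquad A_k=\mathrm E[\rho_kz^{\mathrm T}\mid\Xi,\mathcal C_k]. \tag{18}$$

We next remove the dependence of $A_k$ on $\Xi$. By (18) and Bessel's inequality, the matrix $\mathrm E[\rho_kz^{\mathrm T}\mid g,\Xi,\mathcal C_k]$ is within $12\eta_k\sqrt M$ of $A_k$ in $\|\cdot\|_2$. This matrix is a function of $(g,\Xi^{\mathrm T}g,\mathcal C_k)$ only. Evaluating it at $g=g_{k+1}$ shows that $A_k$ is equally close to a matrix determined by $\mathcal C_{k+1}$.

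Bessel's inequality also gives $\|A_{k+1}-A_k\|_2\le\eta_k\sqrt M$. Since $\mathrm E[A_{k+1}\mid\mathcal C_{k+1}]=J_{k+1}$, it follows that

$$\|A_{k+1}-J_{k+1}\|_2\le13\eta_k\sqrt M.$$

Shifting the index and using (18) proves (16).

Finally, orthogonality of the Hermite components gives

$$J_k\succeq\mathrm E[A_kA_k^{\mathrm T}+B_kgg^{\mathrm T}B_k^{\mathrm T}\mid\mathcal C_k].$$

Jensen's inequality gives $\mathrm E[A_kA_k^{\mathrm T}\mid\mathcal C_k]\succeq J_k^2$, and (17) follows. ∎

### C. The Deficit for Gaussian Directions

**Lemma 12.** Let $\Delta_k^{\mathrm G}=I(\Xi^{\mathrm T}g;r\mid g,\mathcal C_k)+\frac12\mathrm E\log\det J_k$. Then

$$\frac1m\sum_{k=1}^m\Delta_k^{\mathrm G}\le27M\sqrt P\,m^{-1/4}.$$

*Proof:* Fix $k$ and $\tau$. Put $\Gamma=(\tau I+(1-\tau)J_k)^{-1}\preceq I/\tau$ and

$$\epsilon_k(\tau)=\eta_k(\tau)+12\eta_k+13\eta_{k-1}.$$

Let $\hat g=\sqrt\tau\,g+\sqrt{1-\tau}\,g_{k+1}$, and let $\hat\rho=\phi(\hat g,z)$ be the corresponding copy of $\rho_k$. Since

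$$\Xi^{\mathrm T}\hat g+z=r_\tau+\sqrt{1-\tau}\,\Xi^{\mathrm T}g_{k+1},$$

the vector $\hat\rho$ is determined by $(g,r_\tau,\mathcal C_{k+1})$. Therefore

$$\mathrm E\operatorname{tr}(\Gamma J_k)=\mathrm E\langle\Gamma\hat\rho,z\rangle=\mathrm E\langle\Gamma\hat\rho,\rho_{k+1,\tau}\rangle.$$

On the right, first replace $\rho_{k+1,\tau}$ by $\rho_{k,\tau}$. Then use (16) to replace $\hat\rho$ by $J_kz+B_k\hat g$. Both $\hat\rho$ and $\rho_{k,\tau}$ have $\|\cdot\|_2\le\sqrt M$, so the total cost is at most $\epsilon_k(\tau)M/\tau$.

The term containing $g_{k+1}$ now has mean zero, because $g_{k+1}$ is independent of $(\Xi,\mathcal C_k,g,z)$. With $\psi=\Gamma(J_kz+\sqrt\tau B_kg)$, this leaves

$$\mathrm E\operatorname{tr}(\Gamma J_k)\le\mathrm E\langle\psi,\rho_{k,\tau}\rangle+\epsilon_k(\tau)M/\tau.$$

By (17),

$$\|\psi\|_2^2\le\mathrm E\operatorname{tr}\big[\Gamma^2\big(J_k^2+\tau(J_k-J_k^2)\big)\big]=\mathrm E\operatorname{tr}(\Gamma J_k).$$

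Using $2\langle\psi,\rho\rangle\le\|\psi\|^2+\|\rho\|^2$, we conclude that

$$\|\rho_{k,\tau}\|_2^2\ge\mathrm E\operatorname{tr}(\Gamma J_k)-2\epsilon_k(\tau)M/\tau. \tag{19}$$

The MMSE of $\Xi^{\mathrm T}g$ given $(g,r_\tau,\mathcal C_k)$ equals $(M-\|\rho_{k,\tau}\|_2^2)/\tau$, and it is at most $PM$. In the I-MMSE identity, use the latter bound for $\tau<\tau_0$ and (19) for $\tau\ge\tau_0$. For each eigenvalue $x\in(0,1]$ of $J_k$,

$$\int_0^1\Big(1-\frac x{\tau+(1-\tau)x}\Big)\frac{d\tau}\tau=-\log x,$$

and the integrand is nonnegative. Hence

$$\Delta_k^{\mathrm G}\le\tfrac12\tau_0PM+M\int_{\tau_0}^1\epsilon_k(\tau)\,\tau^{-2}\,d\tau.$$

By (15) and the Cauchy–Schwarz inequality, the average of $\epsilon_k(\tau)$ over $1\le k\le m$ is at most $26/\sqrt m$. Taking $\tau_0=P^{-1/2}m^{-1/4}$ completes the proof. ∎

### D. Proof of Theorem 5

Put $\theta=d^{-1/3}\le1/4$, and give the Gaussian directions the covariance $(1+4\theta)I/d$. Lemma 12 then applies with $2P$ in place of $P$.

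Fix $k\le m\le\theta d$. Obtain $o_1,\dots,o_k$ from $g_1,\dots,g_k$ by Gram–Schmidt orthogonalization. The triangular factor is independent of all other variables involved, so $\mathcal C_k$ is equivalent to the conditioning in Theorem 5.

Write the part of $g$ orthogonal to $o_1,\dots,o_k$ as $\ell u$ with $\|u\|=1$. Then $u$ has the conditional law of $o_d$, and $\ell$ is independent of $(u,\Xi,\mathcal C_k)$. The contribution of the remaining part of $g$ to $r$ is known from $(g,\mathcal C_k)$. So observing $(g,r)$ is equivalent to observing $(\ell,u,\ell\,\Xi^{\mathrm T}u+z)$.

The mean of $\ell^2$ lies in $[1+2\theta,1+4\theta]$, and its variance is at most $8/d$. By Chebyshev's inequality, the event $1\le\ell^2\le1+6\theta$ has probability at least $1-2\theta$.

On this event, the Haar observation $\Xi^{\mathrm T}u+z$ is obtained by dividing the Gaussian one by $\ell$ and adding independent noise. Division multiplies Fisher information by $\ell^2$. Adding noise decreases both Fisher information and mutual information. Let $I_k^{\mathrm H}$ and $J_k^{\mathrm H}$ be the information and the matrix in the definition of $\Delta_k$, and let $I_k^{\mathrm G}$ be the information in $\Delta_k^{\mathrm G}$. Then

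$$(1-2\theta)I_k^{\mathrm H}\le I_k^{\mathrm G},\qquad (1-2\theta)J_k^{\mathrm H}\preceq(1+6\theta)J_k.$$

Since $I_k^{\mathrm H}\le\frac M2\log(1+P)$,

$$\Delta_k\le\Delta_k^{\mathrm G}+\theta M\log(1+P)+\frac M2\log\frac{1+6\theta}{1-2\theta}.$$

Finally, $\theta\le m^{-1/2}$. Averaging over $k$ and applying Lemma 12 proves the theorem. ∎
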